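\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vtho}{\hat{\boldsymbol{\theta}}}
\newcommand{\vtht}{\tilde{\boldsymbol{\theta}}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\lat}{\lambda_t}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Analysis of Feedback-Controlled Lasso Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

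\begin{abstract}
Sequential screening reaches a target lasso problem through a chain of problems with decreasing regularization parameters. In the DASS algorithm of Wang, Chen and Ramadge, each parameter is chosen by feedback from the preceding solution. Their main theorem says that DASS terminates, that its screening regions have diameter at most a prescribed value, and that it takes logarithmically many steps when the dual path is bounded. We derive all three conclusions from one observation: the scaled data point and the dual solution have the same component parallel to the hyperplane that separates them. The step count follows because an orthogonal projection does not increase length, and the diameter bound follows by completing a square. The step bound as originally printed omits a normalization and a rounding, and can fail. We prove the corrected bound in general, and recover the printed one under the assumptions that its original proof uses.
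\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods in learning and signal processing approximate a data point $\vy\in\R^n$ using a few columns, or \emph{features}, of a dictionary $D=[\vd_1,\dots,\vd_p]$. The lasso \cite{Tib} chooses the weights by solving
\begin{equation}\label{eq:lasso}
\min_{\vw\in\R^p}\quad \tfrac12\|\vy-D\vw\|_2^2+\lambda\|\vw\|_1 .
\end{equation}
Safe screening \cite{EVR,XWR} shrinks this problem before it is solved. It encloses the dual solution in a region, and uses the region to certify that some weights are zero. For a small target parameter $\lat$, one obtains small regions by solving \eqref{eq:lasso} along a sequence $\lambda_1>\dots>\lambda_N=\lat$ and building each region from the previous solution.

Wang, Chen and Ramadge \cite{WCR} choose this sequence by a feedback rule with one parameter $R>0$. Their algorithm, data-adaptive sequential screening (DASS), is also described in the survey \cite[\S5]{XWR}. Theorem~1 of \cite{WCR} asserts that DASS terminates, that every region after the first has diameter at most $R$, and that
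\begin{equation}\label{eq:printed}
N\le 1+\frac{\log(1/\lat)}{\log(1+R/2C)}
\end{equation}
if all dual solutions have norm at most $C$. We call \eqref{eq:printed} the \emph{printed bound}.

The only proof of this theorem known to us is the one in \cite{WCR}. (We have not seen the related thesis \cite{Thesis}.) That proof finds the diameter of a dome from the KKT conditions of a program with four constraints, locates the center of the screening sphere, and expands the resulting formula. A separate calculation bounds $N$. It writes the feedback term as a quotient involving a Gram determinant, sets aside a degenerate case, and minimizes over the regularization parameter.

Here a single identity, Lemma~\ref{lem:u}, replaces both calculations. The proof needs no multipliers, exact diameter formula or auxiliary minimization, and it covers the degenerate case along with the rest. Its only external input is the standard description of the dual solution as a projection. We also correct the statement. The printed bound is false without further hypotheses, because its derivation tacitly assumes that $\lambda_1\le1$ and that the last step is not cut short at $\lat$. Theorem~\ref{thm:main} assumes neither, and gives \eqref{eq:printed} when both hold.

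Several ingredients come from earlier work. Enclosing a dome in the ball centered on its base is a known device in screening \cite{XXR,XWR,YY}. The splitting of vectors along and across the normal of the separating hyperplane, and the sign of the normal component, are used in Enhanced DPP \cite{WWY} and Sasvi \cite{LZWY}. Our diameter argument is a direct verification of that geometry. The plan of bounding $N$ through a geometric decrease of $\lambda_k$, and the rate of decrease, are from \cite{WCR}; a similar count for approximate lasso paths appears in \cite{MY}. What we add is the rewriting of the feedback rule in Lemma~\ref{lem:u}, from which both the rate and the enclosing ball can be read off.

Notation and the algorithm are recalled in \S\ref{sec:back}. The identity and the theorem are stated in \S\ref{sec:main}. In \S\ref{sec:tests}, which the theorem does not depend on, we examine when the printed bound holds. We close in \S\ref{sec:concl}. The supplementary material contains every proof.

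\section{Background}\label{sec:back}

From now on $\|\cdot\|$ is the Euclidean norm. The dual solution $\vtho(\lambda)$ of \eqref{eq:lasso} is the projection of $\vy/\lambda$ onto the closed convex set
$\FS=\{\vth : |\vd_i^T\vth|\le1,\ i=1,\dots,p\}$ \cite[\S2]{XWR}. It therefore satisfies the projection inequality \cite{HUL}
\begin{equation}\label{eq:proj}
(\vy/\lambda-\vtho(\lambda))^T(\vth-\vtho(\lambda))\le0\qquad\text{for all }\vth\in\FS .
\end{equation}
Put $\lm=\max_i|\vd_i^T\vy|$ and $\vtho_k=\vtho(\lambda_k)$. If $0<\lambda_k<\lm$, then $\vq_k=\vy/\lambda_k$ lies outside $\FS$, and we may define
\begin{equation}\label{eq:n}
\vn_k=\frac{\vq_k-\vtho_k}{\|\vq_k-\vtho_k\|},\qquad P_k=I-\vn_k\vn_k^T .
\end{equation}
The matrix $P_k$ is the orthogonal projection onto $\vn_k^\perp$. The definition of $\vn_k$, and \eqref{eq:proj} at $\vth=\mathbf 0$, give
\begin{equation}\label{eq:sign}
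\vn_k^T\vq_k\ \ge\ \vn_k^T\vtho_k\ \ge\ 0 .
\end{equation}

For $k\ge2$, the solution $\vtho_k$ lies in the \emph{dome}
\begin{equation}\label{eq:dome}
\RR_k^0=\bigl\{\vth:\ \|\vth-\vq_k\|\le\|\vtho_{k-1}-\vq_k\|,\quad \vn_{k-1}^T(\vth-\vtho_{k-1})\le0\bigr\}.
\end{equation}
The screening region $\RR_k$ is this dome, possibly cut down by further half spaces.

DASS starts from any $\lambda_1$ with $0<\lat<\lambda_1<\lm$. At step $k\ge2$ it computes $\lambda_k$ from
\begin{equation}\label{eq:rule}
\frac1{\lambda_k}=\frac1{\lambda_{k-1}}+\frac{R/2}{\sqrt{\vy^TP_{k-1}\vy}} .
\end{equation}
A value below $\lat$ is replaced by $\lat$, and we then call the step \emph{clipped}. We read a positive number divided by zero as $+\infty$, so a zero denominator gives a clipped step. The algorithm screens with $\RR_k$, solves for $\vtho_k$, and stops at the first index $N$ with $\lambda_N=\lat$. Thus $N\ge2$, and only the last step can be clipped. As in \cite[Theorem~1]{WCR}, solutions are exact unless we say otherwise.

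\section{Analysis of the Feedback Rule}\label{sec:main}

The analysis rests on the vector $\vu_k=P_k\vtho_k$.

\begin{lemma}\label{lem:u}
At every step, $P_k\vq_k=\vu_k$. Consequently, for $k\ge2$,
\begin{equation}\label{eq:ratio}
\frac{\lambda_{k-1}}{\lambda_k}\le1+\frac{R}{2\|\vu_{k-1}\|},
\qquad\text{with equality unless step $k$ is clipped.}
\end{equation}
\end{lemma}

Since $\vu_k$ is no longer than $\vtho_k$, a bound on the dual path forces $\lambda_k$ to decrease geometrically. The same vector locates a ball of radius at most $R/2$ around the next dome. This gives the main theorem.

\begin{theorem}\label{thm:main}
DASS stops after finitely many steps $N$, and $\diam(\RR_k)\le R$ for $k=2,\dots,N$. If $\|\vtho(\lambda)\|\le C$ for $\lat\le\lambda\le\lambda_1$, then
\begin{equation}\label{eq:bound}
N\le1+\left\lceil\frac{\log(\lambda_1/\lat)}{\log(1+R/2C)}\right\rceil .
\end{equation}
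If the last step is not clipped, the ceiling can be removed. If also $\lambda_1\le1$, then \eqref{eq:printed} holds.
\end{theorem}

The bound $C$ is needed only on the part of the path that DASS traverses. Moreover, the step count does not use the optimality of $\vtho_k$. Hence the result on inexact solutions in \cite[Corollary~2]{WCR} follows too, with the same correction.

\begin{corollary}\label{cor:inexact}
Let $C$ be as in Theorem~\ref{thm:main}. Suppose that \eqref{eq:n} is evaluated with a point $\vtht_k\ne\vq_k$ in place of $\vtho_k$, where $\|\vtht_k-\vtho_k\|\le\rho$. Then DASS still stops, and \eqref{eq:bound} holds with $C+\rho$ in place of $C$.
\end{corollary}

\section{Tests of the Printed Bound}\label{sec:tests}

Write $\gamma=1+R/2C$, so that \eqref{eq:printed} reads $\gamma^{N-1}\lat\le1$. Two examples explain the two differences between \eqref{eq:printed} and \eqref{eq:bound}.

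\medskip\noindent\textbf{Rounding.}
Take $D=I_2$, the unit vector $\vy=(0.96,0.28)^T$, $\lambda_1=0.95\lm=0.912$, $\lat=0.9$ and $R=0.4$. Since $\FS=[-1,1]^2$, the whole dual path is bounded by $C=\sqrt2$. Then $\gamma\lat>1.14\cdot0.9>1$. As $N\ge2$, the printed bound fails. Since $\lambda_1\le1$, so does \eqref{eq:bound} without its ceiling.

\medskip\noindent\textbf{Scaling.}
Multiply $\vy$, $\lambda_1$ and $\lat$ by a common factor $\kappa>0$. By \eqref{eq:rule}, every $\lambda_k$ is multiplied by $\kappa$, while $\vq_k$, $\vtho_k$, $C$ and $N$ are unchanged. The right side of \eqref{eq:bound} is also unchanged, but that of \eqref{eq:printed} tends to $-\infty$ as $\kappa\to\infty$.

\medskip
The printed bound does hold verbatim in many cases where the last step is clipped. By \eqref{eq:bound} and $\lceil x\rceil<x+1$, it holds whenever $\gamma\lambda_1\le1$. For normalized data and moderate $R$ there is an exact criterion.

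\begin{proposition}\label{pro:norm}
Let $C$ be as in Theorem~\ref{thm:main}. Suppose that $\|\vy\|\le1$, that $\|\vd_i\|\le1$ for all $i$, and that $R\le1$. Then \eqref{eq:printed} holds if and only if its right side is at least $2$. In particular, it holds whenever $\lat\le2/3$.
\end{proposition}

This covers the MNIST setting of \cite{WCR}, with unit vectors, $R=0.4$ and $\lat/\lm\le0.5$.

\section{Conclusion}\label{sec:concl}

An unclipped step of DASS divides the regularization parameter by $1+R/(2\|\vu\|)$, where $\vu$ is the component of the current dual solution parallel to the separating hyperplane. Termination, the step count and the diameter bound all follow from this description. The proof of Theorem~\ref{thm:main} uses only that $\FS$ is closed, convex, contains the origin and excludes $\vy/\lambda_1$. It therefore applies unchanged when the $\ell_1$ penalty is replaced by any norm, with $\lm$ the dual norm of $D^T\vy$.

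{\small
\begin{thebibliography}{11}

\bibitem{EVR}
L.~El~Ghaoui, V.~Viallon, and T.~Rabbani.
Safe feature elimination in sparse supervised learning.
\emph{Pacific Journal of Optimization}, 8(4):667--698, 2012.

\bibitem{HUL}
J.-B. Hiriart-Urruty and C.~Lemar\'echal.
\emph{Fundamentals of Convex Analysis}. Springer, 2001.

\bibitem{LZWY}
J.~Liu, Z.~Zhao, J.~Wang, and J.~Ye.
Safe screening with variational inequalities and its application to lasso.
In \emph{International Conference on Machine Learning}, 2014. arXiv:1307.7577.

\bibitem{MY}
J.~Mairal and B.~Yu.
Complexity analysis of the lasso regularization path.
In \emph{International Conference on Machine Learning}, 2012. arXiv:1205.0079.

\bibitem{Tib}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
\emph{J. Royal Statist. Soc. B}, 58(1):267--288, 1996.

\bibitem{WWY}
J.~Wang, P.~Wonka, and J.~Ye.
Lasso screening rules via dual polytope projection.
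\emph{Journal of Machine Learning Research}, 16:1063--1101, 2015.

\bibitem{Thesis}
Y.~Wang.
\emph{Feature Screening for the Lasso}. PhD thesis, Princeton University, 2015.

\bibitem{WCR}
Y.~Wang, X.~Chen, and P.~J. Ramadge.
Feedback-controlled sequential lasso screening.
arXiv:1608.06010, 2016.

\bibitem{XWR}
Z.~J. Xiang, Y.~Wang, and P.~J. Ramadge.
Screening tests for lasso problems.
\emph{IEEE Trans. Pattern Analysis and Machine Intelligence}, 39(5), 2017. arXiv:1405.4897.

\bibitem{XXR}
Z.~J. Xiang, H.~Xu, and P.~J. Ramadge.
Learning sparse representations of high dimensional data on large scale dictionaries.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{YY}
H.~Yamada and M.~Yamada.
Dynamic Sasvi: Strong safe screening for norm-regularized least squares.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2102.04108.

\end{thebibliography}
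}

\section*{Supplementary Material}

\subsection*{Proof of Lemma \ref{lem:u}}
\begin{proof}
The vector $\vq_k-\vtho_k$ is a multiple of $\vn_k$, so $P_k\vq_k=P_k\vtho_k=\vu_k$. The denominator in \eqref{eq:rule} is therefore $\|P_{k-1}\vy\|=\lambda_{k-1}\|\vu_{k-1}\|$. Multiplying \eqref{eq:rule} by $\lambda_{k-1}$ gives equality in \eqref{eq:ratio}, and clipping only increases $\lambda_k$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
1) \emph{Termination.} We have $\|\vu_k\|=\|P_k\vq_k\|\le\|\vy\|/\lat$. By \eqref{eq:ratio}, each unclipped step divides the parameter by at least $1+R\lat/(2\|\vy\|)>1$. So $\lat$ is reached in finitely many steps.

\smallskip
2) \emph{Step count.} We also have $\|\vu_k\|=\|P_k\vtho_k\|\le C$, so each unclipped step divides the parameter by at least $\gamma=1+R/2C$. Hence
\[
\gamma^{N-2}\le\lambda_1/\lambda_{N-1}<\lambda_1/\lat ,
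\]
which gives \eqref{eq:bound} because $N$ is an integer. If step $N$ is unclipped too, then $\gamma^{N-1}\le\lambda_1/\lat$. This removes the ceiling, and implies \eqref{eq:printed} when $\lambda_1\le1$.

\smallskip
3) \emph{Diameter.} Fix $k\ge2$, and drop the subscript $k-1$ from $\vtho$, $\vn$ and $\vu$. Put $\tau=\lambda_{k-1}/\lambda_k-1>0$, so that $\vq_k=(1+\tau)\vq_{k-1}$. By Lemma~\ref{lem:u} and \eqref{eq:sign},
\[
\vq_k-\vtho=\tau\vu+\beta\vn\qquad\text{with }\beta\ge0 .
\]
If $\vtho+\vv\in\RR_k^0$, the two constraints in \eqref{eq:dome} give, in turn,
\[
\|\vv\|^2\le2\vv^T(\tau\vu+\beta\vn)\le2\tau\,\vv^T\vu .
\]
Completing the square gives $\|\vv-\tau\vu\|\le\tau\|\vu\|$, and $\tau\|\vu\|\le R/2$ by \eqref{eq:ratio}. So $\RR_k\subseteq\RR_k^0$ lies in a ball of radius $R/2$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:inexact}}
\begin{proof}
Now $\vq_k-\vtht_k$ is a multiple of $\vn_k$, so Lemma~\ref{lem:u} holds with $\vu_k=P_k\vtht_k$. Since $\|\vtht_k\|\le C+\rho$, parts 1) and 2) above give the claim.
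\end{proof}

\subsection*{Proof of Proposition \ref{pro:norm}}
\begin{proof}
Put $a=\|\vtho_1\|\le C$, $m=\|\vu_1\|$ and $h=R/2\le1/2$. The unit vector $\vn_1$ lies in $\FS$, so \eqref{eq:proj} gives $\vn_1^T\vtho_1\ge1$, and hence $a^2\ge m^2+1$. In particular $\gamma\le1+h/a\le3/2$, so the right side of \eqref{eq:printed} is at least $2$ when $\lat\le2/3$.

Since $N\ge2$, the stated condition is necessary, and it is sufficient if $N=2$. It remains to prove \eqref{eq:printed} when $N\ge3$. Then step $2$ is unclipped, so $m>0$. Lemma~\ref{lem:u} and \eqref{eq:sign} give $a\le\|\vq_1\|\le1/\lambda_1$, so \eqref{eq:ratio} gives $1/\lambda_2\ge a(1+h/m)$. Using $a^2-a\ge(a^2-1)/2\ge hm^2$ and $h/a\le1/2$, we obtain
\[
a\Bigl(\frac1{\lambda_2}-\gamma^2\Bigr)
\ \ge\ (a^2-a)+h\Bigl(\frac{a^2}{m}-2\Bigr)-\frac{h^2}{a}
\ \ge\ h\Bigl(m^2+\frac{(1-m)^2}{m}-\frac12\Bigr)\ \ge\ 0 .
\]
The last inequality is clear for $m\ge1$, and for $m<1$ it follows from $m^2+(1-m)^2\ge1/2$. Steps $3,\dots,N-1$ are unclipped, so
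$\gamma^{N-1}\lat<\gamma^{N-1}\lambda_{N-1}\le\gamma^2\lambda_2\le1$, which gives \eqref{eq:printed}.
\end{proof}

\end{document}
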